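# Convex FedAvg with Uncoordinated Time-Varying Stepsizes: $o(1/t)$ Convergence under Interpolation Costs a Factor Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far faster-than-$O(1/t)$ convergence extends in smooth convex federated learning with exact gradients. We let each FedAvg client choose, in every round, its number of local steps and a stepsize no larger than the inverse of its smoothness constant. The product of the two may vary by a factor $\kappa$. For every $\kappa>1$, we construct two clients on $\mathbb R^n$ that satisfy the strong growth condition with a constant independent of $n$. At a suitable round, their error exceeds both the initial error and the standard $O(1/t)$ bound by a factor exponential in $n$. We then prove a matching upper bound: whenever the clients share a minimizer, the loss over the $O(1/t)$ bound is at most exponential in $n$, and the last iterate converges at the rate $o(1/t)$. For small local steps, the worst-case factor is $\kappa^{\Theta(n)}$. Finally, for these methods and for federated gradient tracking with small stepsizes on non-IID data, we show that a positive nonincreasing sequence $\varepsilon(t)$ bounds the error of some finite-dimensional instance from below if and only if $\sum_t\sqrt{\varepsilon(t)/t}<\infty$.

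## 1 Introduction

In federated learning, clients train on their own data and a server periodically averages their models (McMahan et al., 2017). Clients often choose their local parameters on their own and revise them during training. Stepsizes may follow adaptive rules (Mukherjee et al., 2023), and the number of local steps may depend on the available computing power (Wang et al., 2020). When all clients share a minimizer, such choices introduce no bias, and the remaining question is the speed of convergence.

Building on Lee & Wright (2019), Liu, Wang & Wang (henceforth LWW) proved last-iterate $o(1/t)$ rates for FedAvg under the strong growth condition and for federated gradient tracking on non-IID data. Both proofs require a small common stepsize, which makes the loss decrease monotonically. For uncoordinated stepsizes, LWW obtain only an $O(1/t)$ bound on the averaged iterate, and their Remark 2 describes this as a trade-off. This leaves two questions. How much coordination does the $o(1/t)$ rate need? And how much more than $o(1/t)$ is true?

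Our contributions are the following.

- **An exponential lower bound.** Suppose that two clients occasionally exchange two stepsizes whose ratio is any $\kappa>1$. The loss on $\mathbb R^n$ can then grow by a factor $\kappa^{\Omega(n)}$, and the constant in the $O(1/t)$ rate is equally large. This holds for arbitrarily small stepsizes, with a strong growth constant independent of $n$. In a Hilbert space, the $O(1/t)$ rate fails by a power of $t$.

- **A matching upper bound.** Suppose that the clients share a minimizer, the stepsizes are at most $1/L_i$, and each client's product of stepsize and local step count varies by a bounded factor. Then the loss can grow at most exponentially in $n$, and the last iterate converges at the rate $o(1/t)$. The proof replaces monotonic descent by a geometric lemma with a bound linear in the dimension.

- **The exact improvement over $o(1/t)$.** In $\mathbb R^n$, the errors $\Delta(t)$ of both algorithms of LWW satisfy $\sum_t\sqrt{\Delta(t)/t}<\infty$ under the assumptions of their exact-gradient theorems. A one-dimensional example shows that this test is sharp.

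## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The relation $A\succeq B$ means that $A-B$ is positive semidefinite.

### 2.1 Problem Settings

The clients $\mathcal S=\{1,\dots,N\}$ solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x).$$

**Assumption 1.** *Each $f_i$ has an $L_i$-Lipschitz gradient. We write $L=\frac1N\sum_iL_i$.*

**Assumption 2.** *Each $f_i$ is convex, and $f$ attains its minimum $f^*$ on a nonempty set $\mathcal X^*$.*

For server iterates $\bar x(1),\bar x(2),\dots$, we define

$$\Delta(t)=f(\bar x(t))-f^*,\qquad \hat\Delta(t)=\sup_{s\ge t}\Delta(s),\qquad R=\operatorname{dist}(\bar x(1),\mathcal X^*).$$

The analysis of LWW uses the fact that a nonincreasing summable sequence is $o(1/t)$. Our error sequences need not be monotone, so we use the following lemma instead.

**Lemma 1.** *Let $F:\mathbb R^n\to[0,\infty)$ vanish at $x^*$, and let $K\ge1$. Suppose that*

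$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-F(x_t)+KF(z)\qquad\text{for all }t\ge1,\ z\in\mathbb R^n. \tag{1}$$

*Then:*

1. *$F(x_t)\le K^{1744n}F(x_s)$ for all $s\le t$;*
2. *$F(x_t)\le K^{1744n}\|x_1-x^*\|^2/t$;*
3. *$\sum_{t\ge1}\sqrt{\sup_{s\ge t}F(x_s)/t}<\infty$, and $tF(x_t)\to0$.*

*Proof.* See Appendix B. □

The idea is as follows. While the loss stays above $K$ times an earlier value, (1) forces the iterate to approach the point where that value occurred. Repeated growth of the loss therefore produces a sequence in which every step approaches all earlier points. We prove that such a sequence in $\mathbb R^n$ has $O(n)$ terms (Lemma 4). We have not optimized the numerical constants.

## 3 Convergence under IID Data

Following LWW, we model the IID setting by strong growth. Our upper bound needs only interpolation, which strong growth implies.

**Assumption 3** (strong growth). *For some $\eta>0$, $\|\nabla f_i(x)\|\le\eta\|\nabla f(x)\|$ for all $i$ and $x$.*

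**Assumption 4** (interpolation). *Every point of $\mathcal X^*$ minimizes every $f_i$. We write $f_i^*=\min f_i$.*

### 3.1 Algorithm Description

**Algorithm 1** (FedAvg with time-varying local parameters). In round $t$, client $i$ picks a *mode* $(\alpha_i(t),\tau_i(t))$, sets $x_{i,0}(t)=\bar x(t)$, and computes

$$x_{i,k+1}(t)=x_{i,k}(t)-\alpha_i(t)\nabla f_i(x_{i,k}(t)),\qquad 0\le k<\tau_i(t).$$

The server sets $\bar x(t+1)=\frac1N\sum_ix_{i,\tau_i(t)}(t)$.

The modes may depend on the past in any way, provided that

$$0<\alpha_i(t)\le\frac1{L_i},\qquad \gamma_i\le\alpha_i(t)\tau_i(t)\le\kappa\gamma_i \tag{2}$$

for some constants $\gamma_i>0$ and $\kappa\ge1$. No relation among the $\gamma_i$ is required. The constant local stepsizes of LWW correspond to $\kappa=1$.

### 3.2 Convergence Analysis

We begin with the lower bound.

**Theorem 1.** *For every $1<\sigma<\kappa$, there are positive constants $\eta,c,C$, depending only on $\sigma$ and $\kappa$, with the following property. Fix $L>0$ and two modes $(\alpha,\tau)$ and $(\alpha',\tau')$ with*

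$$\alpha,\alpha'\le1/L,\qquad \alpha\tau=\gamma,\qquad \alpha'\tau'=\kappa\gamma .$$

*Put $\chi=(1+\gamma L)^2/(\gamma L)$. For every $n\ge C$ and $T\ge\chi C^n$, there are two convex $L$-smooth losses on $\mathbb R^n$ satisfying Assumptions 2 and 3, a nonoptimal initial point, and a predetermined schedule, for which Algorithm 1 gives*

$$\Delta(T)\ \ge\ c\,\sigma^{n/2}\max\Big\{\Delta(1),\ \frac{R^2}{\gamma T}\Big\}.$$

*In this schedule, the two clients always use opposite modes and exchange them fewer than $n/2$ times.*

*Proof.* See Appendix C. □

The losses are Huber regression losses. During each stage, the faster client hands its loss over to the slower one. The weighted loss that drives the algorithm decreases, while the true loss grows by the factor $\sigma$. The clients then exchange modes and repeat the process in two new coordinates, on a shorter time scale.

**Corollary 1.** *In the setting of Theorem 1, there is $\delta=\delta(\sigma,\kappa)>0$ with the following property. On the Hilbert space $\ell^2$, there are two convex $L$-smooth losses satisfying Assumptions 2 and 3, an initial point, and a schedule using the two given modes, such that $\limsup_{t\to\infty}t^{1-\delta}\Delta(t)=\infty$.*

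*Proof.* See Appendix D. □

The next theorem shows that the exponential dependence in Theorem 1 is the worst possible, and that the behavior in Corollary 1 cannot occur in $\mathbb R^n$.

**Theorem 2.** *Let Assumptions 1, 2, and 4 and condition (2) hold. Put $\rho=\kappa\max_i\gamma_iL_i$ and*

$$H(x)=\frac1N\sum_i\gamma_i\big(f_i(x)-f_i^*\big),\qquad K=\begin{cases}\kappa/(1-\rho),&\rho\le1/2,\\ 32\kappa\rho,&\rho>1/2.\end{cases}$$

*Then Algorithm 1 satisfies, for all $s\le t$,*

$$H(\bar x(t))\le K^{1744n}H(\bar x(s)),\qquad \Delta(t)\le\frac{K^{1745n}R^2}{t\min_i\gamma_i}.$$

*Moreover, $\sum_t\sqrt{\hat\Delta(t)/t}<\infty$ and $\Delta(t)=o(1/t)$.*

*Proof.* See Appendix E. □

If $\rho\le\min\{1/2,1-1/\kappa\}$, then $K\le\kappa^2$. For fixed $\kappa>1$ and large $n$, the worst-case value of $t\Delta(t)\min_i\gamma_i/R^2$ in this regime therefore lies between $c\sigma^{n/2}$ and $\kappa^{3490n}$. Taking $\sigma=\sqrt\kappa$ shows that it equals $\kappa^{\Theta(n)}$, with absolute constants in the exponent. For any fixed $\rho$ and $\kappa>1$, it equals $e^{\Theta(n)}$.

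**Remark 1.** With $\kappa=1$, Theorem 2 gives the last-iterate $o(1/t)$ rate for all local stepsizes $\alpha_i\le1/L_i$ and every $\tau$. At the level of asymptotic rates in $\mathbb R^n$, the trade-off in Remark 2 of LWW thus disappears.

**Remark 2.** Small stepsizes do not prevent the growth in Theorem 1, because $\eta$ does not depend on the modes. With $\tau'=\tau$, both stepsizes can satisfy the condition of Theorem 1 of LWW, so that either one gives monotonic descent when both clients use it. The averaged iterate is also unaffected: summing (1) in the proof of Theorem 2 bounds its error by $KR^2/(T\min_i\gamma_i)$ in every dimension.

## 4 Convergence under non-IID Data

### 4.1 Algorithm Description

**Algorithm 2** (gradient tracking; Mitra et al., 2021; LWW). In round $t$, client $i$ sets $x_{i,0}(t)=\bar x(t)$ and computes, for $0\le k<\tau$,

$$x_{i,k+1}(t)=x_{i,k}(t)-\alpha\big(\nabla f_i(x_{i,k}(t))-\nabla f_i(\bar x(t))+\nabla f(\bar x(t))\big).$$

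The server sets $\bar x(t+1)=\frac1N\sum_ix_{i,\tau}(t)$.

### 4.2 Convergence Analysis

**Theorem 3.** *Under Assumptions 1 and 2, let $0<\alpha\le\min_i\{1/L_i,\ 1/(2\tau L)\}$. Then Algorithm 2 satisfies $\sum_t\sqrt{\hat\Delta(t)/t}<\infty$.*

*Proof.* See Appendix F. □

This stepsize range contains that of Theorem 3 of LWW. The next result shows that the series test in Theorems 2 and 3 is exact.

**Theorem 4.** *Let $\varepsilon(t)$ be positive and nonincreasing, with $\sum_t\sqrt{\varepsilon(t)/t}<\infty$. For every $L>0$, $0<\alpha\le1/L$, and $\tau\ge1$, there are an initial point and a convex $L$-smooth function on $\mathbb R$ with a minimizer that have the following property. If all clients hold this function and use $(\alpha,\tau)$, then both algorithms satisfy $\Delta(t)\ge\varepsilon(t)$ for every $t$.*

*Proof.* See Appendix G. □

For example, the error can stay above $1/(t\log^{p}t)$ for all large $t$ if and only if $p>2$. Monotonicity and summability alone would allow every $p>1$.

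### 4.3 Comparison with Existing Results

Table 1 compares our results with those of LWW.

**Table 1.** Guarantees for smooth convex losses on $\mathbb R^n$ with exact gradients.

| Assumption | Result | Local parameters | Iterate | Conclusion |
|---|---|---|---|---|
| Strong growth | LWW, Thm. 1 | common, constant, small | last | $o(1/t)$ |
| Interpolation | LWW, Thm. 2 | uncoordinated, constant | average | $O(1/t)$ |
| Strong growth | Theorem 1 | two modes, $\kappa>1$ | last | $\Delta(T)\ge e^{\Omega(n)}/T$ |
| Interpolation | Theorem 2 | any satisfying (2) | last | $e^{O(n)}/t$, $o(1/t)$, series test |
| non-IID | LWW, Thm. 3 | common, constant, small | last | $o(1/t)$ |
| non-IID | Theorems 3, 4 | common, constant, small | last | exact series test |

Under interpolation, Qin et al. (2022) and Mukherjee et al. (2023) bound averaged errors for general convex losses. The lower bound of Qin et al. has order $1/T$ in the number of rounds. Novoselov et al. (2026) study minimax rates over all algorithms, which do not describe the last iterate of FedAvg.

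Comparing the current iterate with earlier ones is a standard tool in last-iterate analysis (Shamir & Zhang, 2013; Zamani & Glineur, 2023). For constant-stepsize SGD under interpolation, it gave dimension-free bounds that lose a power of $T$ (Attia et al., 2025). Schliserman & Koren (2026) reduced this loss to logarithmic factors by exploiting i.i.d. sampling. Corollary 1 rules out such a bound for uncoordinated schedules. Beretta et al. (2026) study the role of the dimension for the last iterate of the subgradient method on a fixed objective. We know of no earlier published work that determines the dimension dependence in our setting.

Siegel & Wojtowytsch (2023) observed that finite trajectory length improves on $o(1/t)$ for centralized gradient flow. Theorem 4 is a discrete counterpart of their examples. The new part of the series test is its validity for federated iterations, which need not decrease the loss or follow the gradient of any fixed function.

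## 5 Conclusion

For smooth convex losses with a common minimizer in $\mathbb R^n$, FedAvg keeps its $o(1/t)$ rate under every schedule satisfying (2). Once the schedule may vary, the worst-case constant is exponential in $n$, even for two clients under strong growth. Our upper and lower bounds differ by a large absolute factor in the exponent, and the strong growth constant of our example depends on $\kappa$ and $\sigma$. The exact exponent and the smallest admissible strong growth constant are not determined here.

## References

N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 2009.

A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

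A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, 2015.

C.-P. Lee and S. Wright. First-order algorithms converge faster than $O(1/k)$ on convex problems. *ICML*, 2019.

J. Liu, Z. Wang, and Y. Wang. Achieving faster than $O(1/t)$ convergence in general convex federated learning. OpenReview, id Dae3jVdPod.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. *NeurIPS*, 2021.

S. Mukherjee, N. Loizou, and S. U. Stich. Locally adaptive federated learning. arXiv:2307.06306, 2023.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

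K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.

M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

J. W. Siegel and S. Wojtowytsch. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610, 2023.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.

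M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## A Supporting Lemmas

**Lemma 2** (standard; see Nesterov, 2018). *Let $\phi$ be convex and $L$-smooth. Then*

$$\frac{\|\nabla\phi(x)-\nabla\phi(y)\|^2}{2L}\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\frac L2\|x-y\|^2.$$

*Consequently, $\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge\|\nabla\phi(x)-\nabla\phi(y)\|^2/L$. If $\phi$ has a minimizer, then $\|\nabla\phi\|^2\le2L(\phi-\min\phi)$. For $0<\alpha\le1/L$, the map $I-\alpha\nabla\phi$ is nonexpansive, so its iterates $u_k$ satisfy $\|\nabla\phi(u_k)\|\le\|\nabla\phi(u_0)\|$ and $\|u_k-u_0\|\le k\alpha\|\nabla\phi(u_0)\|$.*

**Lemma 3** (Daniilidis et al., 2015). *Let $(y_j)$ be a bounded sequence in $\mathbb R^n$ that is self-contracted, meaning that $\|y_j-y_k\|\le\|y_i-y_k\|$ for all $i\le j\le k$. Then $\sum_j\|y_{j+1}-y_j\|<\infty$.*

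A self-contracted sequence approaches its future points. The next lemma concerns sequences that approach their past points.

**Lemma 4.** *Let $p_0,\dots,p_m\in\mathbb R^n$ be distinct, with $\|p_{k+1}-p_j\|\le\|p_k-p_j\|$ whenever $j<k<m$. Then $m\le581n$.*

*Proof.* Translate the points so that $p_m=0$. For $k<m$, put $w_k=p_{k+1}-p_k$ and $\hat w_k=w_k/\|w_k\|$. We show that these unit vectors are nearly orthogonal on average.

All points after $p_j$ lie within distance $\|w_j\|$ of $p_j$. Hence

$$\|p_j\|\le\|w_j\|,\qquad \|p_j+p_{j+1}\|\le3\|w_j\|,\qquad \|w_k\|\le2\|w_j\|\quad(k\ge j). \tag{3}$$

For $j<k<m$, let $E_{jk}=\|p_k-p_j\|^2-\|p_{k+1}-p_j\|^2\ge0$. Telescoping gives

$$0\le\sum_{k=a}^{m-1}E_{jk}=\|p_a\|^2-2\langle p_j,p_a\rangle\qquad(j<a<m). \tag{4}$$

For $k\ge j+2$, expanding the squares gives

$$2|\langle w_j,w_k\rangle|=|E_{j+1,k}-E_{jk}|\le E_{jk}+E_{j+1,k}. \tag{5}$$

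Fix $j\le m-3$. Split $\{j+2,\dots,m-1\}$ into consecutive blocks $I_1,I_2,\dots$ with first elements $a_1,a_2,\dots$. Here $a_1=j+2$, and $a_{l+1}$ is the first $k>a_l$ with $\|w_k\|\le\|w_{a_l}\|/2$, if there is one. Put $v_l=p_{a_l}/\|w_{a_l}\|$. By (3) and (4), we have $\|v_l\|\le1$ and

$$\langle v_l,v_{l'}\rangle\le\frac{\|w_{a_{l'}}\|}{2\|w_{a_l}\|}\le2^{l-l'-1}\qquad(l<l').$$

It follows that $\|\sum_lb_lv_l\|^2\le2\sum_lb_l^2$ for all nonnegative coefficients $b_l$. Given $\xi\in\mathbb R^n$, take $b_l=\max\{\langle\xi,v_l\rangle,0\}$. Then $\sum_l b_l^2=\langle\xi,\sum_l b_lv_l\rangle$, so $\sum_l b_l^2\le2\|\xi\|^2$. Applying this also to $-\xi$ yields

$$\sum_l\langle\xi,v_l\rangle^2\le4\|\xi\|^2. \tag{6}$$

For $k\in I_l$, we have $\|w_k\|>\|w_{a_l}\|/2$. Hence (3)–(5) give

$$\sum_{k\in I_l}|\langle w_j,\hat w_k\rangle|\le\frac1{\|w_{a_l}\|}\sum_{k=a_l}^{m-1}(E_{jk}+E_{j+1,k})\le2\|w_{a_l}\|+2|\langle p_j+p_{j+1},v_l\rangle|.$$

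We now take the Euclidean norm over $l$. Using (3), (6), and the geometric decay of $\|w_{a_l}\|$, we obtain

$$\Big(\sum_{k\ge j+2}\langle w_j,\hat w_k\rangle^2\Big)^{1/2}\le\big(4\sqrt{4/3}+12\big)\|w_j\|\le17\|w_j\|.$$

Thus $\sum_{k>j}\langle\hat w_j,\hat w_k\rangle^2\le290$ for every $j$.

We finish with the standard trace bound on the rank (see Alon, 2009). The Gram matrix $\Gamma$ of the vectors $\hat w_k$ has rank at most $n$, trace $m$, and $\operatorname{tr}(\Gamma^2)\le581m$. Applying Cauchy–Schwarz to its eigenvalues gives $m^2\le581mn$. □

## B Proof of Lemma 1

Write $F_t=F(x_t)$.

**Part 1.** Applying (1) at times $t$ and $t+1$ with $z=x_t$ gives

$$F_{t+1}\le(2K-1)F_t\le K^2F_t. \tag{7}$$

Fix $s\le T$ and set $s_0=T$. Given $s_l$, let $s_{l+1}$ be the last $t\in[s,s_l)$ with $KF_t<F_{s_l}$. Stop at the index $m$ for which no such $t$ exists.

By induction on $l$, we have $F_t\ge F_{s_l}$ for all $t\in[s_l,T]$. For such $t$ and every $l'>l$, this gives $F_t>KF_{s_{l'}}$. By (1), the distance $\|x_t-x_{s_{l'}}\|$ is therefore nonincreasing on $[s_l,T]$.

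The points $p_k=x_{s_{m-k}}$ have distinct values of $F$, so they satisfy the hypotheses of Lemma 4. Hence $m\le581n$.

The choice of $s_{l+1}$ and (7) give $F_{s_l}\le KF_{s_{l+1}+1}\le K^3F_{s_{l+1}}$. The stopping rule gives $F_{s_m}\le KF_s$. Therefore

$$F_T\le K^{3m+1}F_s\le K^{1744n}F_s.$$

**Part 2.** Taking $z=x^*$ in (1) shows that $(x_t)$ is bounded and that $\sum_tF_t\le\|x_1-x^*\|^2$. Summing Part 1 over $s\le t$ gives the claim.

**Part 3.** If some $F_t$ vanishes, then all later values vanish by Part 1, and we are done. Otherwise, let $t_1=1$, and let $t_{j+1}$ be the first $t>t_j$ with $F_t\le F_{t_j}/(2K)$. These times exist because $F_t\to0$. By induction, $F_t\ge F_{t_j}$ for all $t\le t_j$.

Put $y_j=x_{t_j}$. Then (1) gives

$$\|x_{t+1}-y_k\|^2\le\|x_t-y_k\|^2-F_t/2\qquad(t\le t_{k-1}). \tag{8}$$

Thus $(y_j)$ is self-contracted, and it has finite length by Lemma 3.

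Take $k=j+2$ and sum (8) over $t_j\le t<t_{j+1}$. Since $F_t>F_{t_j}/(2K)$ on this range, we get

$$(t_{j+1}-t_j)F_{t_j}\le4K\|y_j-y_{j+2}\|^2.$$

With $M=K^{1744n}$, Part 1 now yields

$$\sum_{t=t_j}^{t_{j+1}-1}\sqrt{\frac{\sup_{s\ge t}F_s}{t}}\le2\sqrt{MF_{t_j}(t_{j+1}-t_j)}\le4\sqrt{MK}\,\|y_j-y_{j+2}\|.$$

Summing over $j$ proves that the series converges. Its terms are nonincreasing, so they are $o(1/t)$. This implies $tF_t\to0$. □

## C Proof of Theorem 1

Throughout this proof, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $\kappa$. We first prescribe a polygonal path and the gradients along it. We then construct losses with these gradients and show that Algorithm 1 follows the path.

**Step 1: Parameters.** Since $1<\sigma<\kappa$, we can choose $r,\theta\in(0,1/2)$ so small that

$$\mu:=(1+\theta)\sigma+r^2(\kappa+\theta)\le\sigma^2,\qquad \beta:=(1-2r)(\kappa+\theta)-(1+\theta)\sigma>0.$$

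Choose an integer $W\ge2$ with $\theta\sigma^W\ge\mu$. Put $q=r^2/\sigma$ and $J=\lfloor n/2\rfloor-W$, so that $J\ge1$ for $n\ge C$. We use an orthonormal basis $\{e_s,e_s':0\le s<J+W\}$. If $n$ is odd, the losses ignore the remaining coordinate.

For $0\le j<J$ and $s\ge0$, define

$$M_{js}=\sigma^j\cdot\begin{cases}0,&s<j,\\ \kappa+\theta,&s=j,\\ (1+\theta)\sigma,&s=j+1,\\ \mu,&s\ge j+2,\end{cases}\qquad S_{js}=\min\{\theta\sigma^s,\mu\sigma^j\}.$$

Set $S_{j,-1}=0$, $P_{js}=M_{js}-S_{js}$, and $Q_{js}=S_{js}-S_{j,s-1}$. Also set $\bar Q_0=\theta$ and $\bar Q_s=\theta(\sigma^s-\sigma^{s-1})$ for $s\ge1$. Since $\theta\sigma\le\mu\le\sigma^2$, the following properties hold.

- (a) $P_{jj}=\kappa\sigma^j$ and $P_{j,j+1}=\sigma^{j+1}$. For all other $s$, $|P_{js}|\le\sigma^s$.
- (b) $0\le Q_{js}\le\bar Q_s\le\sigma^s$, and $Q_{js}=\bar Q_s$ for $s\le j+1$.
- (c) $P_{js}=Q_{js}=0$ for $s>j+W$.

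**Step 2: The design matrix.** For $0\le k\le J$ and $0\le j<J$, let

$$z_k=r^ke_k+\sum_{s\le k}r^se_s',\qquad \pi_j=\sum_sr^{-s}(P_{js}e_s+Q_{js}e_s').$$

Then $\langle\pi_j,z_k\rangle=M_{jk}$.

Let $Y$ have the columns $r^{-j}(z_j-z_{j+1})=e_j-re_{j+1}-re_{j+1}'$, and let $\Pi$ have the columns $(r/\sigma)^j\pi_j$, for $0\le j<J$. We have $\|Y\|\le2$. By (a)–(c), the entries of column $j$ of $\Pi$ at $e_s$ and $e_s'$ have absolute value at most $\kappa(\sigma/r)^{s-j}$, and they vanish for $s>j+W$. All absolute row and column sums are therefore at most $C$, so $\|\Pi\|\le C$.

The matrix $B=\Pi^{\mathsf T}Y$ has the entries $r^{j-k}\sigma^{-j}(M_{jk}-M_{j,k+1})$. It is tridiagonal, with diagonal entries $\kappa+\theta-(1+\theta)\sigma$. By the choice of $\mu$, the entries on both adjacent diagonals equal $-r(\kappa+\theta)$. Hence $B$ is symmetric and $B\succeq\beta I$.

Let $\mathcal P$ be the orthogonal projector onto $(\operatorname{range}\Pi)^\perp$. As in multi-secant quasi-Newton updates (Schnabel, 1983), define

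$$G=YB^{-1}Y^{\mathsf T}+\mathcal P.$$

Then $G\Pi=Y$ and $\|G\|\le C$.

To bound $G$ from below, write $x=\Pi a+\mathcal Px$. Then $a=B^{-1}Y^{\mathsf T}(x-\mathcal Px)$, which gives

$$\|x\|^2\le C\big(\|Y^{\mathsf T}x\|^2+\|\mathcal Px\|^2\big)\le C\langle x,Gx\rangle.$$

Thus $A=G^{1/2}$ satisfies $\|A\|,\|A^{-1}\|\le C$. With $y_k=A^{-1}z_k$, the identity $G\Pi=Y$ becomes

$$A\pi_j=q^{-j}(y_j-y_{j+1}). \tag{9}$$

**Step 3: The losses and the schedule.** We assume that

$$Tq^J\ge C_1\chi, \tag{10}$$

where $C_1=C_1(\sigma,\kappa)\ge4$ is chosen in Step 5. The hypothesis $T\ge\chi C^n$ implies (10) for a suitable $C$.

Define $\nu$ by $\nu\sum_{j<J}q^j=T-1$, and put $\nu_j=\nu q^j$ and $\lambda=2/(\gamma\nu)$. Then $T/4\le\nu\le T$. Since $\chi\ge4$, we also have $\nu_j\ge1$ for $j\le J$.

Put $L_0=L/\|G\|$. Let $h_b$ be the Huber function with $h_b(0)=0$ and $h_b'(u)=\max\{-b,\min\{b,L_0u\}\}$. For $i\in\{1,2\}$, define

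$$f_i(x)=\sum_{s\equiv i\ (\mathrm{mod}\ 2)}h_{\lambda r^{-s}\sigma^s}\big(\langle e_s,Ax\rangle\big)+\frac1{1+\kappa}\sum_sh_{\lambda r^{-s}\bar Q_s}\big(\langle e_s',Ax\rangle\big).$$

Both losses are convex, $L$-smooth, and minimized at $0$, with minimum value $0$.

Write $\nabla f_i(x)=A\psi_i(Ax)$. In each coordinate, $\psi_1$ and $\psi_2$ never have opposite signs, so $\|\psi_i\|\le\|\psi_1+\psi_2\|$. Assumption 3 therefore holds with a constant at most $2\|A\|\|A^{-1}\|\le C$.

We start at $\bar x(1)=y_0$. Stage $j$, for $0\le j<J$, consists of the rounds $t$ with

$$\Big\lfloor\sum_{k<j}\nu_k\Big\rfloor<t\le\Big\lfloor\sum_{k\le j}\nu_k\Big\rfloor.$$

Its length $m_j$ satisfies $|m_j-\nu_j|<1$. During stage $j$, the client $i\equiv j\pmod2$ uses $(\alpha',\tau')$, and we set $w_i=\kappa$ for this client. The other client uses $(\alpha,\tau)$ and has $w_i=1$.

**Step 4: The algorithm follows the path.** Fix a stage $j$, and define

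$$a_i=\sum_{s\equiv i\ (\mathrm{mod}\ 2)}\frac{r^{-s}P_{js}}{w_i}e_s,\qquad a'=\sum_sr^{-s}Q_{js}e_s',\qquad g_i=\lambda A\Big(a_i+\frac{a'}{1+\kappa}\Big).$$

Since $w_1+w_2=1+\kappa$, identity (9) gives

$$\frac\gamma2(w_1g_1+w_2g_2)=\frac{y_j-y_{j+1}}{\nu_j}. \tag{11}$$

For a point $\xi$ on the segment $[y_j,y_{j+1}]$, put $\xi_i=\xi+(\lambda/L_0)A^{-1}(a_i+a')$. We claim that $\nabla f_i(\xi_i)=g_i$. To see this, consider the coordinates of $A\xi$ that occur in $f_i$.

- The coordinates at $e_j$, at $e_{j+1}$, and at $e_s'$ with $s\le j+1$ are nonnegative. By (a) and (b), the corresponding coordinates of $\lambda(a_i+a')$ equal the Huber thresholds.
- All other coordinates are zero. By (a) and (b), the corresponding coordinates of $\lambda(a_i+a')$ are at most the thresholds in absolute value.

In both cases, the Huber derivative at $A\xi_i$ equals the coordinate of $\lambda(a_i+a')$. This proves the claim. Moreover,

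$$\|g_i\|+L\|\xi_i-\xi\|\le C\lambda\|\pi_j\|\le\frac{Cr^j}{\gamma\nu_j}. \tag{12}$$

Let $\alpha_i\le1/L$ be the current stepsize of client $i$. For any $x$ and $\xi'$, put $d=\nabla f_i(x)-g_i$. Lemma 2 gives $\langle d,x-\xi_i\rangle\ge\|d\|^2/L$, and hence

$$\begin{aligned}\|x-\alpha_i\nabla f_i(x)-(\xi'-\alpha_ig_i)\|^2&\le\|x-\xi'\|^2-\frac{\alpha_i}L\|d\|^2+2\alpha_i\|d\|\|\xi'-\xi_i\|\\&\le\|x-\xi'\|^2+\alpha_iL\|\xi'-\xi_i\|^2.\end{aligned}$$

Apply this at local step $k$ with $\xi'=\xi-k\alpha_ig_i$. By (12), the error terms of one round sum to at most

$$C\gamma L\Big(\frac1L+\gamma\Big)^2\frac{r^{2j}}{\gamma^2\nu_j^2}=\frac{C\chi r^{2j}}{\nu_j^2}.$$

Averaging over the two clients and using (11), we obtain

$$\Big\|\bar x(t+1)-\xi-\frac{y_{j+1}-y_j}{\nu_j}\Big\|^2\le\|\bar x(t)-\xi\|^2+\frac{C\chi r^{2j}}{\nu_j^2}. \tag{13}$$

Let $D_j$ be the distance from $y_j$ to the server iterate at the start of stage $j$, and let $D_J=\|\bar x(T)-y_J\|$. Apply (13) successively with $\xi=y_j+k(y_{j+1}-y_j)/\nu_j$ for $0\le k<m_j$. All these points lie on the segment. The point with $k=m_j$ is within $Cr^j/\nu_j$ of $y_{j+1}$. Therefore

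$$D_{j+1}\le D_j+Cr^j\sqrt{\chi/\nu_j}=D_j+C\sqrt{\chi\sigma^j/\nu}.$$

Since $D_0=0$ and $\sigma>1$, summation gives $D_J\le Cr^J\sqrt{\chi/\nu_J}$.

**Step 5: The final loss.** The Huber threshold at $e_J$ is $b=\lambda(\sigma/r)^J=2r^J/(\gamma\nu_J)$. It satisfies $b/L_0\le Cr^J\chi/\nu_J$. By (10), we have $\nu_J\ge C_1\chi/4$. We choose $C_1$ so large that $\|A\|D_J\le r^J/4$ and $b/L_0\le r^J/2$. Then

$$\langle e_J,A\bar x(T)\rangle\ge\tfrac34r^J. \tag{14}$$

Since $h_b(u)\ge bu/2$ for $u\ge b/L_0$, we have

$$\langle e_J,Ax\rangle\ge\tfrac12r^J\quad\Longrightarrow\quad f(x)\ge\frac{\lambda\sigma^J}8\ge\frac{\sigma^J}{4\gamma T}. \tag{15}$$

Finally, $z_0=e_0+e_0'$ gives $0<\Delta(1)\le\lambda$ and $R\le C$. As $\sigma^J\ge c\sigma^{n/2}$, the theorem follows from (14) and (15). □

## D Proof of Corollary 1

Put $2\delta=\log\sigma/\log(1/q)$. For a large horizon $T$, take the instance of Appendix C with the largest $J$ satisfying (10). Then $\sigma^J\ge c(T/\chi)^{2\delta}$ and $r^J\ge q^{J/2}\ge T^{-1/2}$.

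We first show that the early rounds of its schedule can be changed. For any assignment of the two modes, the map of one round is nonexpansive. It moves $y_0$ by at most $\kappa\gamma\max_i\|\nabla f_i(y_0)\|\le C/T$. Changing the modes in the first $T'$ rounds therefore moves $\bar x(T)$ by at most $CT'/T$. For fixed $T'$ and large $T$, this is below $r^J/(4\|A\|)$. By (14) and (15), the bound $\Delta(T)\ge\sigma^J/(4\gamma T)$ remains valid.

Set $T_0=1$ and choose horizons $T_1<T_2<\cdots$ such that $T_m^\delta\ge8^m$ and the preceding argument applies with $T=T_m$ and $T'=T_{m-1}$. Let $f_i^{(m)}$ and $y_0^{(m)}$ be the corresponding losses and initial points. On the Hilbert direct sum of their spaces, define

$$f_i(x)=\sum_m4^{-m}f_i^{(m)}\big(2^mx^{(m)}\big),\qquad \bar x(1)=\big(2^{-m}y_0^{(m)}\big)_m.$$

These losses are finite, convex, $L$-smooth, and minimized at $0$. They satisfy Assumption 3 with the same $\eta$, because squared gradient norms add over the blocks.

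For $T_{m-1}\le t<T_m$, use the schedule of instance $m$. Algorithm 1 acts on each block separately, so $\Delta(T_m)\ge c'4^{-m}T_m^{2\delta-1}$ with $c'>0$ independent of $m$. Hence $T_m^{1-\delta}\Delta(T_m)\ge c'2^m\to\infty$. □

## E Proof of Theorem 2

Fix a round and a client $i$. Write $\phi=f_i-f_i^*$, let $(\alpha,\tau)$ be the client's mode, and put $\gamma=\alpha\tau$, so that $\gamma L_i\le\rho$. Denote the local iterates by $u_0=x,u_1,\dots,u_\tau$, and let $g_k=\nabla\phi(u_k)$. For every $z$, Lemma 2 gives

$$\|u_{k+1}-z\|^2\le\|u_k-z\|^2-2\alpha\big(\phi(u_k)-\phi(z)\big)+\alpha^2\|g_k\|^2-\frac\alpha{L_i}\|g_k-\nabla\phi(z)\|^2, \tag{16}$$

$$\phi(u_k)\ge\phi(x)-k\alpha\|g_0\|^2\ge(1-2k\alpha L_i)\phi(x). \tag{17}$$

**Case $\rho\le1/2$.** Drop the last term of (16), insert the first inequality of (17), and sum over $k$. Since $\|g_k\|\le\|g_0\|$ and $\sum_{k<\tau}(2k+1)=\tau^2$, we get

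$$\begin{aligned}\|u_\tau-z\|^2-\|x-z\|^2&\le-2\gamma\big(\phi(x)-\phi(z)\big)+\gamma^2\|g_0\|^2\\&\le-2(1-\rho)\gamma_i\phi(x)+2\kappa\gamma_i\phi(z).\end{aligned}$$

Averaging over the clients and using the convexity of $\|\cdot\|^2$ gives (1) with $F=2(1-\rho)H$.

**Case $\rho>1/2$.** Since $\alpha\le1/L_i$, the last two terms of (16) sum to at most

$$\frac\alpha{L_i}\big(2\langle g_k,\nabla\phi(z)\rangle-\|\nabla\phi(z)\|^2\big)\le\frac\alpha{L_i}\Big(\frac{\|g_k\|^2}2+\|\nabla\phi(z)\|^2\Big)\le\alpha\phi(u_k)+2\alpha\phi(z).$$

Each step therefore changes the squared distance to $z$ by at most $-\alpha\phi(u_k)+4\alpha\phi(z)$. By (17), we have $\phi(u_k)\ge\phi(x)/2$ for $k\le\tau/(4\rho)$, which covers at least $\tau/(4\rho)$ of the steps. Hence

$$\|u_\tau-z\|^2-\|x-z\|^2\le-\frac{\gamma_i}{8\rho}\phi(x)+4\kappa\gamma_i\phi(z).$$

Averaging gives (1) with $F=H/(8\rho)$.

In both cases, $F$ is a positive multiple of $H$, it vanishes on $\mathcal X^*$, and $(\min_i\gamma_i)(f-f^*)\le H\le KF$. All claims now follow from Lemma 1. □

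## F Proof of Theorem 3

Write $x=\bar x(t)$, $g=\nabla f(x)$, and $\gamma=\alpha\tau$. Client $i$ runs gradient descent on a convex $L_i$-smooth function whose gradient at $x$ is $g$. As in LWW, Lemma 2 gives $\|x_{i,k}-x\|\le k\alpha\|g\|$. The correction terms cancel in the average, so

$$d:=x-\bar x(t+1)=\frac\alpha N\sum_{i}\sum_{k<\tau}\nabla f_i(x_{i,k}),\qquad\|d\|\le\gamma\|g\|.$$

Convexity and smoothness give, for all $u$ and $z$,

$$\langle\nabla f_i(u),x-z\rangle\ge f_i(x)-f_i(z)-\frac{L_i}2\|u-x\|^2.$$

Taking $u=x_{i,k}$ and summing yields $\langle d,x-z\rangle\ge\gamma(f(x)-f(z))-L\gamma^3\|g\|^2/6$. Therefore

$$\|\bar x(t+1)-z\|^2\le\|x-z\|^2-2\gamma\big(f(x)-f(z)\big)+\gamma^2\Big(1+\frac{\gamma L}3\Big)\|g\|^2.$$

Since $\gamma L\le1/2$ and $\|g\|^2\le2L(f(x)-f^*)$, the last term is at most $\frac76\gamma(f(x)-f^*)$. Thus (1) holds with $F=\frac56\gamma(f-f^*)$ and $K=12/5$. Lemma 1 completes the proof. □

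## G Proof of Theorem 4

With identical clients, a round of either algorithm consists of $\tau$ gradient steps. Put $\vartheta=1-\alpha L/2$, and for $j,k\ge0$ define

$$b_j=\vartheta^{-3\tau}\sqrt{\frac{\varepsilon(2^j)}{\alpha2^j}},\qquad g_k=\sum_{j\ge0}b_j\vartheta^{k/2^j}.$$

Cauchy condensation gives $\sum_j2^jb_j<\infty$. Hence $\sum_kg_k\le\sum_j2^jb_j/(1-\vartheta)<\infty$. We also have $\vartheta g_k\le g_{k+1}<g_k$.

Let $u_k=\alpha\sum_{l\ge k}g_l$, which decreases to $0$. Define $f'$ by setting $f'(u_k)=g_k$ and interpolating linearly between consecutive points. Let $f'$ be zero on $(-\infty,0]$ and constant beyond $u_0$, and set $f(0)=0$.

The function $f'$ is continuous, and its slopes $(g_k-g_{k+1})/(\alpha g_k)$ lie in $[0,L/2]$. Thus $f$ is convex and $L$-smooth, with $f^*=0$. Gradient descent started at $u_0$ visits the points $u_k$, and $f(u_k)\ge\alpha\sum_{l>k}g_l^2$.

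Let $2^j\le t<2^{j+1}$ and $k=(t-1)\tau$. Each of the $2^j$ indices $l\in(k,k+2^j]$ satisfies $l\le3\tau2^j$, so $g_l^2\ge\varepsilon(2^j)/(\alpha2^j)$. It follows that

$$\Delta(t)=f(u_k)\ge\varepsilon(2^j)\ge\varepsilon(t).\qquad\square$$
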